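# The Query–Approximation Trade-off for Submodular Maximization under Many Knapsacks with Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a monotone submodular function on $n$ elements can be maximized under $d$ knapsack constraints with $n^t$ value queries, where $d$ and $t$ are fixed and $n$ is large. Li and Shroff obtain a ratio of order $1/d$ with nearly linearly many queries. We prove, without complexity assumptions, that no randomized algorithm with $n^t$ queries has ratio better than $O(\min\{t,\sqrt t\log^7 d\}/\sqrt d)$. This holds even for matroid rank functions and integer costs at most $n$.

For polynomially bounded integer costs, we complement the bound with a deterministic algorithm that makes $n^{t+o(1)}$ queries for each fixed $d$. For such costs, the best ratio with query exponent $t$ is $\Theta(t/\sqrt d)$, with absolute constants, when $1\le t\le\log d$. The linear gain in $t$ does not persist: for all $t\le d$, the best ratio is $\sqrt{t/d}$ up to a factor polylogarithmic in $d$.

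## 1 Introduction

Let $f:2^E\to\mathbb R^+$ be a monotone submodular function given by a value oracle, with $|E|=n$. We consider maximizing $f$ subject to $d$ knapsack constraints. For one knapsack, the ratio $1-1/e-\varepsilon$ is attainable with nearly linearly many queries [10]. The same ratio is attainable for every fixed $d$ [12], but the exponent of $n$ then grows with $d$.

The known algorithms whose exponent is independent of $d$ have much weaker guarantees. Allowing an additional $p$-system constraint, Badanidiyuru and Vondrák [4] obtained $1/(p+2d+1)-\varepsilon$ in nearly linear time. The Backtracking Threshold algorithm of Li and Shroff [15] improves this to $1/(p+\frac74d+1)-\varepsilon$; see also [14, Theorem 5.1]. Li, Feldman, Kazemi and Karbasi [14] lower the coefficient of $d$ to $13/9$ in time $\tilde O(n^2)$. They observe that the ideas of [3] lower it to $1$ in time $\tilde O(n^3)$.

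Two questions remain. *Must the ratio tend to zero with $d$ when only queries are counted? If so, how much does each further factor of $n$ in the query budget buy?* We answer the first question affirmatively. For polynomially bounded integer costs, we answer the second up to a constant factor for exponents up to $\log d$, and up to a polylogarithmic factor for exponents up to $d$.

### 1.1 Main Results

All capacities are scaled to $1$. An instance is *$U$-integral* if every cost is a multiple of $1/U$. We begin with the algorithm.

**Theorem 1.** Let $d,U\ge2$ and $1\le t\le d$ be integers. There is a deterministic algorithm for $U$-integral instances with $d$ knapsacks whose approximation ratio is
$$\Omega\left(\frac{\max\{\min\{t,\log d\},\ \sqrt t\}}{\sqrt d}\right).$$
It makes $(d\log U)^{O(d^2\log d)}\,n^t+O(n\log n\log d)$ value queries.

The dependence on $d$ is impractical. The purpose of the algorithm is to show the tightness of our main result, the following lower bound.

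**Theorem 2.** There is an absolute constant $c$ such that the following holds for all integers $d\ge2$, $t\ge1$ and $n\ge n_0(d,t)$. Every randomized algorithm that makes at most $n^t$ value queries on instances with $n$ elements and $d$ knapsacks has approximation ratio at most
$$\beta(t,d)=c\cdot\frac{\min\{t,\ \sqrt t\log^7d\}}{\sqrt d}.$$
This holds even for $n$-integral instances in which $f$ is a matroid rank function.

The algorithm in Theorem 2 may query infeasible sets and use unlimited computation. Since $2^E$ is a $p$-system for every $p\ge1$, the theorem also applies to the problem studied in [15].

Fix $a\ge1$. For fixed $t$ and $d$, let $\rho(t,d)$ be the supremum of the ratios attainable with $n^{t+o(1)}$ queries on $U$-integral instances with $U\le n^a$. Theorem 1, together with Theorem 2 applied with $t+1$, gives the trade-off.

**Theorem 3.** For integers $d\ge2$ and $t\ge1$, with absolute constants,
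$$\rho(t,d)=\Theta\big(t/\sqrt d\big)\quad\text{if } t\le\log d,$$
$$\Omega\big(\sqrt{t/d}\big)\le\rho(t,d)\le O\big(\sqrt{t/d}\,\log^7d\big)\quad\text{if } t\le d.$$

Thus, for knapsack constraints with such costs, the factor of order $d$ in [15] can be reduced to order $\sqrt d$ with nearly linearly many queries. No fixed exponent gives a smaller order in $d$. We do not claim tightness for arbitrary real costs.

**Additional Results.** Under a matroid constraint, functions of curvature $\kappa$ admit the ratio $1-\kappa/e-\varepsilon$ [17]. Under any explicitly given constraint, $n$ queries suffice for the ratio $1-\kappa$. With many knapsacks and a fixed exponent, little more is possible.

**Corollary 4.** Let $\kappa\in(0,1)$, and let $d,t,n$ be as in Theorem 2. On $n$-integral instances with $d$ knapsacks and curvature at most $\kappa$, no algorithm with $n^t$ queries has ratio above $1-\kappa+\kappa\beta(t,d)$.

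### 1.2 Techniques and Intuitions

**Rounding bundles.** The algorithm rounds the costs of bundles of at most $t$ elements. Join two optimal elements if they are the two most expensive in some knapsack. This graph has at most $d$ edges, and the task is essentially to find a heavy induced subgraph with components of size at most $t$. For $t\le\log d$, an exchange argument gains a factor of order $t$ over the bound for independent sets.

**Hiding a feasible set.** The costs are public, so the lower bound must hide its information in $f$. We need more than $n^t$ feasible sets of size $K$, any one of which could have value $K$. We also need a default function under which *every* feasible set has small value. Submodularity permits this if each large feasible set lies almost inside one of a family of blocks, and any $2K$ blocks overlap little.

**Thinning a code.** Knapsacks can force local views of a codeword to agree, but the resulting blocks overlap too much. We therefore impose random constraints, almost enough to eliminate all codewords. Any $2K$ well-separated survivors are then nearly disjoint, even if they satisfy only most of the constraints. This robustness is what controls feasible sets far smaller than $K$.

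### 1.3 Additional Related Work

The closest work is that of Doron-Arad, Kulik and Manurangsi [9] on *linear* objectives. Assuming Gap-ETH, they show that a fixed running-time exponent allows only the ratio $O(1/\sqrt d)$, with a constant depending on the exponent. They also give an $\Omega(1/\sqrt d)$-approximation for bounded costs. Their hardness result gives no query bound, since $n$ queries determine a linear function. We use two of their ideas: rounding both a cost and its complement, and testing an equality with two knapsacks.

Our rank functions follow the matroid construction of Balcan and Harvey [5]. Amplifying a gap by sampling sets of constraints is standard; see Dinur and Manurangsi [8]. The two-word case of Lemma 10 is the familiar clustering of solutions of random constraint systems [1]. The nested checks in Section 4.3 follow the relaxed locally correctable codes of Kumar and Mon [13] and Cohen and Yankovitz [7].

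The algorithm uses the exponential prices of Azar and Gamzu [2] and the locally greedy rule of [11]. Lemma 7 adapts the pigeonhole method behind quantitative Erdős–Stone theorems [6]. We prove all the forms that we need.

Under a cardinality constraint, nearly linear query lower bounds appear in [14, 15, 16]. A bound of $\Omega(n^{4/3})$ for deterministic algorithms with ratio exactly $1-1/e$ appears in [18].

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\ell=\log d$, with logarithms to base $2$. Hidden constants are absolute unless stated otherwise. Other symbols are local to Section 3 or Section 4.

**Submodular function.** Put $f_S(T)=f(S\cup T)-f(S)$. We may assume $f(\emptyset)=0$. An integer-valued monotone submodular function with $0\le f(S)\le|S|$ is a matroid rank function. The curvature of $f$ is $1-\min_e f_{E\setminus\{e\}}(e)/f(e)$, where the minimum is over elements of positive value.

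**Knapsack constraints.** There are non-negative modular costs $C_1,\dots,C_d$, and $S$ is feasible if $C_i(S)\le1$ for all $i$. Infeasible singletons are discarded. We denote an optimal set by $O^*$. Ratios of randomized algorithms are measured in expectation.

## 3 Algorithm for Bounded Costs

### 3.1 Main Algorithm and Analysis

Set $h=\lceil\ell\rceil$, $W=3h$, $N=Wd$ and $\eta=1/(2N)$. An element is *big* if it costs more than $1/W$ in some knapsack, and *small* otherwise. Split $O^*$ accordingly into $O_b$ and $O_s$. Then $|O_b|\le N$.

Let $\mathcal G$ consist of $0$, $1$, and the numbers in $[0,1]$ of the form $(1+\eta)^j/U$ or $1-(1+\eta)^j/U$ with integer $j\ge0$. For a multiple $x\in[0,1]$ of $1/U$, let $\hat x$ be the least point of $\mathcal G$ that is at least $x$. The two geometric sequences give
$$\hat x-x\le\eta\min\{x,1-x\}.\tag{1}$$
A *bundle* is a nonempty feasible set of at most $t$ elements. Its *profile* is its cost vector with each coordinate rounded up in this way. Finally, define
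$$\Phi(S)=\sum_{i=1}^d2^{WC_i(S)},\qquad \pi_S(e)=\sum_{i=1}^dC_i(e)\,2^{WC_i(S)}.$$

**Algorithm 1: Bundle Rounding**

1. For every sequence $y_1,\dots,y_j\in\mathcal G^d$ with $j\le N$ and $\sum_a y_a\le\mathbf 1$:
   - Set $S=\emptyset$.
   - For $a=1,\dots,j$, add to $S$ a bundle $B$ of profile $y_a$ that maximizes $f_S(B)$, if there is a bundle of that profile.
   - Record $S$.
2. For every $\gamma=2^{j-2}\max_ef(e)$ with $0\le j\le\lceil\log n\rceil$:
   - Set $S=\emptyset$ and perform $h$ rounds.
   - In a round, first set $\phi=\Phi(S)$. Scan the small elements outside $S$, adding $e$ whenever $f_S(e)\ge\gamma\pi_S(e)/(2\phi)$. End the round early if $\Phi(S)\ge2\phi$.
   - Record $S$.
3. Return the best recorded set $S^*$.

Step 1 records only feasible sets, and one of them is at least as good as the best singleton.

#### 3.1.1 Performance Analysis

**Lemma 5.** Step 2 records only feasible sets, and $f(S^*)\ge f(O_s)/24$.

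**Proof:** Since $2^x\le1+x$ on $[0,1]$, every small element satisfies
$$\Phi(S+e)-\Phi(S)\le W\pi_S(e)\le\Phi(S).$$
A round therefore multiplies $\Phi$ by at most $4$. Hence $\Phi(S)\le4^hd\le2^W$ throughout, which implies feasibility.

We may assume $f(O_s)\ge\max_ef(e)$. Then some $\gamma$ lies in $[f(O_s)/4,f(O_s)/2]$. For this $\gamma$, suppose that a round ends with $\Phi(S)<2\phi$. It has scanned all small elements. Marginals only decrease and prices only increase, so
$$f(O_s)-f(S)\le\frac{\gamma}{2\phi}\sum_{e\in O_s}\pi_S(e)\le\frac{\gamma\,\Phi(S)}{2\phi}\le\gamma .$$
Otherwise every round adds elements of total price at least $\phi/W$, and so gains at least $\gamma/(2W)$. The $h$ rounds then gain at least $\gamma/6$. ∎

For the big elements, we may assume $|O_b|\ge3$. In each knapsack, order $O_b$ by non-increasing cost. Call the first three elements a *top triple*, and join the first two by an edge. This defines a graph $H$ on $O_b$ with at most $d$ edges.

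A vertex set is *$t$-clustered* if every component of the subgraph it induces has at most $t$ vertices. A set $R\subseteq O_b$ is *safe* if it can be partitioned into bundles whose profiles sum to at most $\mathbf 1$. Every subset of $O_b$ of size at most $t$ is safe.

**Lemma 6.** If $R$ is safe, then $f(S^*)\ge f(R)/2$. If $R$ is $t$-clustered in $H$ and contains no top triple, then $R$ is safe.

**Proof:** Let $B_1,\dots,B_j$ witness safety. Run Step 1 on their profiles, and let $S_a$ be the set after $a$ additions. Then
$$f(R)\le f(S_j)+\sum_af_{S_{a-1}}(B_a)\le2f(S_j).$$

For the second claim, use the components of $H[R]$ as bundles. Fix a knapsack $i$. Let $x$ be the cost of the first element in its order that lies outside $R$, and let $\delta=1-C_i(O_b)$. At most two elements precede that element. If there are any, they lie in one component $B$.

Every other element of $O_b$ costs at most $x$. So the components other than $B$ cost at most $Nx$ in total, and $1-C_i(B)\le\delta+Nx$ if $B$ exists. By (1), rounding adds at most
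$$\eta(\delta+2Nx)\le\delta+x\le1-C_i(R).\qquad∎$$

**Lemma 7.** Let $D$ be sufficiently large and $1\le t\le\frac14\log D$. Suppose that a graph has at most $D$ edges, has non-negative vertex weights, and has no $t$-clustered set of weight above $\mu$. Then its total weight is $O(\mu\sqrt D/t)$.

**Proof:** We first claim that any $k=\lambda\sqrt D$ vertices, with $1\le\lambda\le2t$, include a $t$-clustered set of size greater than $\lambda^{3/2}t/64$.

At least $k/2$ of these vertices have degree at most $4D/k$. Let $R$ be a largest $t$-clustered set among the vertices of such degree, and suppose $|R|\le\lambda^{3/2}t/64$. As $D$ is large, $|R|\le k/4$. At most $4D|R|/k$ edges leave $R$. So at least $k/8$ of the low-degree vertices outside $R$ have at most
$$32|R|/\lambda^2\le t/(2\sqrt\lambda)$$
neighbors in $R$. The number of subsets of $R$ of size at most $t/(2\sqrt\lambda)$ is at most
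$$\lambda^{t/\sqrt\lambda}(1+\lambda^{-2})^{|R|}\le e^{(2/e+1/64)t}\le e^t.$$
Since $e^t\le D^{0.37}$, we have $k/8\ge te^t$. Hence $t$ of these vertices have the same neighborhood $Y$ in $R$, with $|Y|\le t/2$. Replacing $Y$ by them gives a larger $t$-clustered set. This contradiction proves the claim.

The vertices of degree less than $\sqrt D/t$ split into $\lceil\sqrt D/t\rceil$ independent sets, so they weigh $O(\mu\sqrt D/t)$. Sort the other vertices, of which there are at most $2t\sqrt D$, by non-increasing weight. The first $\lceil\sqrt D\rceil$ split into $O(\sqrt D/t)$ sets of size at most $t$. For larger $k$, the claim bounds the $k$-th weight by $64(\mu/t)(\sqrt D/k)^{3/2}$. These bounds sum to at most $128\mu\sqrt D/t$. ∎

**Proof of the ratio in Theorem 1:** Fix an order of $O_b$, and let $\omega(e)$ be the marginal value of $e$ with respect to its predecessors. Then $\omega(O_b)=f(O_b)$, and $\omega(R)\le f(R)$ for all $R\subseteq O_b$. By Lemma 6, every safe set has weight at most $\mu=2f(S^*)$.

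Put $\Delta=\lceil\sqrt{d/t}\rceil$. The vertices of degree less than $\Delta$ split into $\Delta$ independent sets, which are safe. There are at most $2d/\Delta\le2t\Delta$ other vertices, and they split into $2\Delta$ sets of size at most $t$. Therefore
$$f(O_b)\le3\Delta\mu.\tag{2}$$

Now let $d$ be large and $t\le\ell/20$. At most $3\sqrt d$ elements belong to the top triples of more than $\sqrt d$ knapsacks. They weigh $O(\mu\sqrt d/t)$. Let $O'$ be the rest of $O_b$, and let $P$ contain each element of $O'$ independently with probability $\sigma=d^{-2/5}$. Call $P$ *good* if it contains no top triple and spans at most $D=8d^{1/5}$ edges.

Condition on $v\in P$, for any $v\in O'$. The expected number of top triples in $P$ is at most $\sigma^3d+\sigma^2\sqrt d=o(1)$. The expected number of edges is at most $\sigma^2d+\sigma\sqrt d\le D/4$. So $P$ is good with conditional probability at least $1/2$. Summing over $v$ shows that some good $P$ has $\omega(P)\ge\sigma\omega(O')/2$.

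All $t$-clustered subsets of this $P$ are safe. Lemma 7 gives $\omega(P)=O(\mu d^{1/10}/t)$, and hence
$$f(O_b)=O(\mu\sqrt d/t).\tag{3}$$
For larger $t$, (3) holds with $\lfloor\ell/20\rfloor$ in place of $t$. For bounded $d$, (2) suffices. The ratio now follows from Lemma 5 and $f(O^*)\le f(O_s)+f(O_b)$. ∎

#### 3.1.2 Query Complexity Analysis

We have $|\mathcal G|=O(N\log U)$. Step 1 tries at most $(|\mathcal G|^d+1)^N$ sequences, each with $O(Nn^t)$ queries. Step 2 makes $O(nh\log n)$ queries. This completes the proof of Theorem 1.

## 4 Lower Bounds on Query Complexity

We first derive a lower bound from a combinatorial object that we call a layout. Sections 4.2 and 4.3 construct one layout for each term of the minimum in Theorem 2.

### 4.1 From Layouts to Hard Instances

Let $q$ be a prime, $m$ a multiple of $64$, and $w\ge256$. A *word* is a vector in $\mathbb F_q^m$. Two words are *close* if they differ in fewer than $m/w$ positions, and *far* otherwise.

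**Definition 8.** (Layout) A layout with parameters $(m,w,K,s,b,\nu)$ consists of:

- a code $V\subseteq\mathbb F_q^m$;
- *scopes* $R_1,\dots,R_M\subseteq[m]$, possibly repeated, where $M=61m/64$;
- sets $A_i\subseteq T_i\subseteq[m]$ for each *type* $i\in[K]$, such that $|T_i|\le s$ and $T_i\cap T_j\neq\emptyset$ for at most $\nu$ pairs $i<j$;
- a set $Z(x)\subseteq[m]$ of *sound* positions for each word $x$.

A *local word of type $i$* is the restriction of a member of $V$ to $T_i$. We require four properties.

**(L1)** $|V|\ge q^{63m/64}$, and every set of at least $m/w$ positions meets all but at most $m/64$ scopes.

**(L2)** For any $b$ types, their sets $A_i$ cover more than $3m/4$ positions, and all but at most $m/64$ scopes lie inside one of their sets $T_i$.

**(L3)** $Z(x)=[m]$ for $x\in V$, and any close words $x,y$ agree on $Z(x)\cap Z(y)$.

**(L4)** Any $2b$ or more local words of distinct types that agree on common positions extend to a word $x$ such that fewer than $b$ of their types have $A_i\not\subseteq Z(x)$.

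**Proposition 9.** Fix parameters with $m\ge256st$ and $K+2\nu\le d$ for which a layout exists for every sufficiently large prime $q$. Then, for all sufficiently large $n$, every algorithm with $n^t$ queries has ratio at most $3b/K$ on the instances described in Theorem 2.

The rest of this subsection proves the proposition. We may assume $K>3b$. By Bertrand's postulate, choose a prime with $n^{1/(2s)}\le q\le(n/K)^{1/s}$. Then $q^{m/64}\ge n^{2t}$.

#### 4.1.1 Thinning the Code

A *table* for the scope $R_j$ is a subset of $\mathbb F_q^{R_j}$. A word satisfies the table if its restriction to $R_j$ belongs to it. Given one table for each $j\in[M]$, a word is *admissible* if it violates at most $m/64$ tables.

The *literals* of a word $x$ are the $m$ pairs $(v,x_v)$. We use the following count twice:
$$\text{if $\tau$ words have $\Lambda$ distinct literals, at least $2\Lambda-m\tau$ literals occur in just one word.}\tag{4}$$

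**Lemma 10.** For large $q$, there are tables such that:

(i) $V$ contains at least $q^{m/64}$ pairwise far words that satisfy all tables;

(ii) any $\tau\le2K$ pairwise far admissible words have at least $7m\tau/8$ distinct literals.

**Proof:** Put each possible entry into each table independently with probability $1/q$. In this proof, hidden constants may depend on $m$ and $K$.

Let $X$ count the members of $V$ that satisfy all tables. Then $\xi=\mathbb EX=|V|q^{-M}\ge q^{m/32}$. By (L1), two far words both satisfy all tables with probability at most $q^{-2M+m/64}$. Each word is close to $O(q^{m/256})$ words. Thus
$$\mathbb EX^2\le\xi^2q^{m/64}+O(\xi q^{m/256}).$$
By the Paley–Zygmund inequality, $X\ge\xi/2$ with probability $\Omega(q^{-m/64})$. In that event, a greedy selection gives $\Omega(q^{m/32-m/256})$ pairwise far words satisfying all tables, so (i) holds.

Call a sequence of words *fresh* if each word has at least $m/w$ literals that occur in no earlier word. By (L1), each word of a fresh sequence uses at least $60m/64$ possible table entries that no earlier word uses. If the word is admissible, at least $59m/64$ of these entries are present. So a given fresh sequence of length $\tau\le2K$ consists of admissible words with probability $O(q^{-59m\tau/64})$.

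There are $O(q^{56m\tau/64})$ sequences of length $\tau$ with fewer than $7m\tau/8$ literals: specify the pattern of equalities at each position, and then the values. Hence, except with probability $O(q^{-3m/64})$,
$$\text{every fresh sequence of $\tau\le2K$ admissible words has at least $7m\tau/8$ literals.}\tag{5}$$
For large $q$, we can therefore fix tables satisfying both (i) and (5).

It remains to show that any $\tau\le2K$ pairwise far admissible words have a fresh ordering. This is clear for $\tau\le2$. For $\tau\ge3$, induction and (5) show that the words have at least $\frac78m(\tau-1)\ge\frac7{12}m\tau$ literals. By (4), some word has at least $m/6\ge m/w$ literals that occur in no other. Put it last, and order the others by induction. ∎

#### 4.1.2 The Knapsacks

The elements are the pairs $(i,a)$, where $a$ is a local word of type $i$ that satisfies every table whose scope lies inside $T_i$. There are at most $Kq^s\le n$ of them. Add copies of one element to reach exactly $n$.

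For each type, introduce a knapsack in which the elements of that type cost $1$. For each pair $i<j$ with $T_i\cap T_j\ne\emptyset$, number the assignments to $T_i\cap T_j$ by distinct integers $u\in\{0,\dots,n-1\}$, and introduce two knapsacks. An element whose restriction to $T_i\cap T_j$ has number $u$ has costs
$$(u/n,\ 1-u/n)\ \text{ if it has type } i,\qquad(1-u/n,\ u/n)\ \text{ if it has type } j.$$
All unspecified costs are zero, including those in any further knapsacks needed to reach $d$.

A set is feasible exactly when its elements have distinct types and agree on common positions.

#### 4.1.3 The Blocks

Call an admissible word $x$ *decodable* if $|Z(x)|>3m/4$. By Lemma 10(ii), far admissible words differ in at least $3m/4>2m/w$ positions. Closeness is therefore an equivalence relation on decodable words. We call its classes *clusters*.

Choose a representative $x^\Gamma$ of each cluster $\Gamma$. Define a word $z^\Gamma$ by setting $z^\Gamma_v=x_v$ if some $x\in\Gamma$ has $v\in Z(x)$, and $z^\Gamma_v=x^\Gamma_v$ otherwise. By (L3) this is well defined, and $z^\Gamma$ differs from $x^\Gamma$ in fewer than $m/4$ positions.

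The *label* of an element is $\operatorname{lab}(i,a)=(i,a|_{A_i})$. The *block* of $\Gamma$ is the set of $K$ pairs
$$B_\Gamma=\{(i,z^\Gamma|_{A_i}):i\in[K]\}.$$
For a set $J$ of clusters, write $B_J=\bigcup_{\Gamma\in J}B_\Gamma$.

**Lemma 11.** (i) If $S$ is feasible and $|S|\ge2b$, then $|\operatorname{lab}(S)\setminus B_\Gamma|<b$ for some cluster $\Gamma$.

(ii) If $1\le|J|\le2K$, then $|B_J|\ge K|J|-b(|J|-1)$.

**Proof:** (i) Extend the local words of $S$ to a word $x$ as in (L4). By (L2), $x$ is admissible. More than $b$ types of $S$ have $A_i\subseteq Z(x)$, so (L2) also shows that $x$ is decodable. The labels of the elements of all these types lie in the block of the cluster of $x$.

(ii) Let $\tau=|J|\ge2$. The representatives are pairwise far. By Lemma 10(ii), the words $z^\Gamma$ with $\Gamma\in J$ have at least $(\frac78-\frac14)m\tau$ literals. By (4), one of them, say $z^\Gamma$, has at least $m/4$ literals that occur in none of the others.

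Let $X$ be the set of positions at which $z^\Gamma$ agrees with another of these words. Then $|X|\le3m/4$. The member of $B_\Gamma$ of type $i$ can lie in another block of $J$ only if $A_i\subseteq X$. By (L2), this happens for fewer than $b$ types. Remove $\Gamma$ and use induction. ∎

#### 4.1.4 The Objective Functions

For a set $Y$ of pairs $(i,\alpha)$ with $\alpha\in\mathbb F_q^{A_i}$, and a family $\mathcal A$ of clusters, define
$$\psi(J,Y)=|Y\cup B_J|-(K-b-1)|J|,$$
$$g_{\mathcal A}(Y)=\min\Big\{K,\ \min_{J\subseteq\mathcal A,\ |J|\le K}\psi(J,Y)\Big\}.$$

**Lemma 12.** $g_{\mathcal A}$ is a matroid rank function. If $\Gamma\notin\mathcal A$, then $g_{\mathcal A}(B_\Gamma)=K$.

**Proof:** Write $g=g_{\mathcal A}$. Lemma 11(ii) gives $\psi(J,Y)\ge|J|$ whenever $|J|\le2K$. Also $\psi(\emptyset,Y)=|Y|$. So $g$ is monotone and integer-valued, with $0\le g(Y)\le|Y|$.

Consider the submodular inequality for $Y$ and $Y'$. If $g(Y)=K$ or $g(Y')=K$, it follows from monotonicity. Otherwise let $J$ and $J'$ attain the respective minima. The size of a union is submodular, so
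$$g(Y)+g(Y')\ge\psi(J\cup J',Y\cup Y')+\psi(J\cap J',Y\cap Y').$$
The last term is at least $g(Y\cap Y')$. The preceding term is at least $g(Y\cup Y')$: by definition if $|J\cup J'|\le K$, and because it exceeds $K$ if $K<|J\cup J'|\le2K$.

Finally, let $\Gamma\notin J$ and $|J|\le K$. Lemma 11(ii) for $J\cup\{\Gamma\}$ gives $\psi(J,B_\Gamma)\ge K+|J|$. ∎

**Proof of Proposition 9:** Let $\mathcal A$ be the family of all clusters, and put
$$f^0(S)=g_{\mathcal A}(\operatorname{lab}(S)),\qquad f^\Gamma(S)=g_{\mathcal A\setminus\{\Gamma\}}(\operatorname{lab}(S)).$$
These are matroid rank functions on $E$, with three properties.

First, $f^0(S)\le2b$ for every feasible $S$. This is clear if $|S|<2b$. Otherwise take $J=\{\Gamma\}$, with $\Gamma$ from Lemma 11(i).

Second, call $\Gamma$ *complete* if it contains a word $x\in V$ that satisfies all tables. By Lemma 10(i) and (L3), there are at least $n^{2t}$ complete clusters. For such a cluster, $z^\Gamma=x$. The set $\{(i,x|_{T_i}):i\in[K]\}$ is then feasible and has label set $B_\Gamma$. By Lemma 12, the optimum of $f^\Gamma$ is $K$.

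Third, for each $S\subseteq E$, at most $K$ clusters have $f^\Gamma(S)\ne f^0(S)$. Indeed, $f^0\le f^\Gamma\le K$. If $f^0(S)<K$, fix a minimizing $J$. Then equality holds for every $\Gamma\notin J$.

Fix the random choices of the algorithm, run it on $f^0$, and count its output as one more query. For all but $K(n^t+1)$ clusters $\Gamma$, the run on $f^\Gamma$ is identical and its output has value at most $2b$. For a uniformly random complete cluster, the expected output value is thus at most
$$2b+K^2(n^t+1)/n^{2t}\le3b.$$
Averaging over the random choices gives one complete cluster on which the expected value is at most $3b$, while the optimum is $K$. ∎

### 4.2 A Dense Layout

Both constructions use two union bounds. Put $r=\lceil256\ell\rceil$, so that $(127/128)^r\le d^{-2}$.

**Fact 13.** Let $k$ be a multiple of $64$.

(a) Draw at most $k$ tuples, each with $128w$ independent uniform entries from $[k]$. Except with probability $(4/e^2)^k$, every subset of $[k]$ of size at least $k/w$ is missed by fewer than $k/64$ tuples.

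(b) Draw $K\le d$ types independently from one distribution. Consider at most $3\cdot2^k$ events, each of probability at most $d^{-2}$ for one type. Except with probability $3\cdot2^{-k}$, no event occurs for $b=\lceil2k/\ell\rceil$ types.

**Proof:** In (a), any given $k/64$ tuples all miss a given set with probability at most $e^{-2k}$, and there are at most $4^k$ choices of the set and the tuples. In (b), each event contributes at most $d^bd^{-2b}\le4^{-k}$. ∎

**Lemma 14.** For large $d$, the hypotheses of Proposition 9 can be met with $b/K=O(t/\sqrt d)$.

**Proof:** Set
$$w=2^{14},\quad k=512(128w+1)rt,\quad m=k^2,\quad K=\lfloor\sqrt d\rfloor,\quad b=\lceil2k/\ell\rceil=O(t).$$
Take $\nu=\binom K2$, so that $K+2\nu\le d$.

View words as $k\times k$ matrices. For $q\ge k$, let $\mathcal C$ be a Reed–Solomon code of length $k$ and dimension $k_0=127k/128$. Any values on $k_0$ coordinates extend uniquely to a member of $\mathcal C$. Let $V$ consist of the matrices whose rows and columns all lie in $\mathcal C$. It has dimension $k_0^2\ge63m/64$ and distance at least $(k-k_0+1)^2>m/w$. Put $Z(x)=[m]$ for $x\in V$ and $Z(x)=\emptyset$ otherwise. This gives (L3).

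For $j\in[k]$, let $G_j$ consist of $j$ and the entries of the $j$-th of $k$ tuples satisfying Fact 13(a). Use the union of the rows indexed by $G_j$ as a scope, repeated $61k/64$ times. A set of at least $m/w$ positions meets at least $k/w$ rows, so (L1) holds.

For each type $i$, let $Y_i$ consist of $r$ independent uniform indices from $[k]$. Let $A_i$ be the union of the rows indexed by $Y_i$. Let $T_i$ be the union of the rows and columns indexed by $\bigcup_{j\in Y_i}G_j$. We may take $s=2r(128w+1)k$, and then $m=256st$. By Fact 13(b), we can fix the $Y_i$ so that any $b$ of them cover more than $k_0$ indices. This gives (L2).

Finally, $2b$ or more consistent local words specify the rows and columns indexed by some set $Y$ with $|Y|>k_0$. Each of these rows and columns lies in $\mathcal C$. Choose $Y_0\subseteq Y$ of size $k_0$, and extend the values on $Y_0\times Y_0$ to $x\in V$. By uniqueness, $x$ agrees with the specified rows and columns indexed by $Y_0$. Applying uniqueness again, it agrees with all those indexed by $Y$. This proves (L4). ∎

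### 4.3 A Sparse Layout

For large $t$, we save knapsacks by making most pairs $T_i,T_j$ disjoint. Consistent local words then need not extend to a codeword. This is the reason for the sets $Z(x)$.

**Lemma 15.** For large $d$ and $t\le d/\ell^{14}$, the hypotheses of Proposition 9 can be met with $b/K=O(\sqrt{t/d}\,\ell^7)$.

**Proof:** Let $w$ be a power of two in $[\ell^{3/2},2\ell^{3/2})$, and put
$$s=\lceil r(1+128w+r\ell w)\rceil=\Theta(\ell^{9/2}).$$
Let $m$ be the least power of two that is at least $256st$. Then $2w\le m\le d$. Set
$$K=\left\lfloor\sqrt{\frac{dm}{16s^2w}}\right\rfloor=\Theta\left(\frac{\sqrt{dt}}{\ell^3}\right),\qquad b=\left\lceil\frac{2m}\ell\right\rceil=O(t\ell^{7/2}),\qquad\nu=\lfloor d/4\rfloor.$$
Then $K+2\nu\le d$, and $b/K$ is as claimed. We construct the layout at random. Below, $o(1)$ refers to $d\to\infty$.

*Checks and scopes.* For each $h=2,4,\dots,m/w$, draw $L_h=h\lceil400\ln(ew)\rceil$ tuples, each with $w$ independent uniform entries from $[hw]$. Translate this list into every dyadic interval of $[m]$ of length $hw$. Each translated tuple is a *check* of that interval. It requires the values at its entries, counted with multiplicity, to sum to zero.

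There are $O(\ell m\log w/w)\le m/64$ checks. Let $V$ be the set of words satisfying all of them. Draw the $M$ scopes as in Fact 13(a), with $k=m$. Then (L1) holds with probability $1-o(1)$.

*Sound positions.* For a set $F$ of checks, call $v$ *$F$-sound* if, for every dyadic interval of length at least $2w$ that contains $v$, at most $1/16$ of its checks lie in $F$. Let $Z(x)$ be the set of $F$-sound positions, where $F$ is the set of checks violated by $x$.

Fix $X\subseteq[hw]$ with $h/2\le|X|<h$. A random tuple has exactly one entry in $X$ with probability at least $\frac12(1-1/w)^{w-1}\ge1/(2e)$. By Hoeffding's inequality, more than $1/8$ of the $L_h$ tuples have this property, except with probability $e^{-L_h/200}\le(ew)^{-2h}$. There are at most $(ew)^h$ such sets $X$. So, with probability $1-o(1)$, the property holds for all $h$ and $X$.

To deduce (L3), let $x,y$ be close, let $X$ be the set on which they differ, and let $v\in Z(x)\cap Z(y)$. Suppose that the dyadic interval $I\ni v$ of length $hw$ satisfies $|X\cap I|<h$. This is true for $I=[m]$.

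If $h\ge2$ and $|X\cap I|\ge h/2$, then more than $1/8$ of the checks of $I$ have exactly one entry in $X$. Each of them is violated by $x$ or by $y$, which contradicts the soundness of $v$. So $|X\cap I|<h/2$, and the supposition passes to the half of $I$ that contains $v$. At $h=1$ it gives $v\notin X$.

*Types.* Each type independently draws, uniformly and with replacement:

- $r$ positions, which form $A_i$;
- $r$ scopes;
- $r$ checks from each dyadic interval of length at least $2w$ around each of its $r$ positions.

Let $T_i$ consist of all the positions involved. Then $|T_i|\le s$. Apply Fact 13(b), with $k=m$, to the following events:

- for each set of at most $3m/4$ positions, that it contains $A_i$;
- for each set of more than $m/64$ scopes, that the type draws none of them;
- for each set $F$ of checks, that the type draws none of them although some position in $A_i$ is not $F$-sound.

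Their probabilities are at most $(3/4)^r$, $(63/64)^r$ and $(15/16)^r$, respectively. With probability $1-o(1)$, none of these events occurs for $b$ types. The first two families then give (L2).

For (L4), extend the given local words arbitrarily to a word $x$, and let $F$ be its set of violated checks. A local word satisfies all the checks drawn by its type. The third family therefore gives (L4).

*Intersections.* List the at most $s$ positions drawn by each type, and fix one place in each of the lists of two distinct types. Each of the two positions is given by a uniform dyadic interval of a prescribed length and a uniform offset in it. The length is $1$ for a member of $A_i$ and $m$ for an entry of a scope. The two intervals are independent.

Unless both offsets are the same entry of the same random tuple, the positions are independent and coincide with probability $1/m$. The same tuple is used in the same interval with probability $1/M$ for scopes, and with probability $(hw/m)/L_h$ for checks. Both are at most $w/m$. So the two positions coincide with probability at most $2w/m$.

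The expected number of intersecting pairs $T_i,T_j$ is thus at most $K^2s^2w/m\le d/16$. With probability at least $3/4$, there are at most $\nu$ such pairs. All the requirements therefore hold together with positive probability. ∎

**Proof of Theorem 2:** Apply Proposition 9 to Lemmas 14 and 15. If $d$ is bounded, both bounds are trivial for large enough $c$. The second bound is also trivial if $t>d/\ell^{14}$. ∎

### 4.4 An Additional Note on Curvature

**Proof of Corollary 4:** As in [17], we add a modular term. Replace each function $f$ in the proof of Proposition 9 by
$$\tilde f(S)=(1-\kappa)|S|+\kappa f(S).$$
Singletons have value at most $1$ and marginals are at least $1-\kappa$, so the curvature is at most $\kappa$. A query to $\tilde f$ is equivalent to a query to $f$. Feasible sets have at most $K$ elements, and the optimum for a complete cluster is still $K$. On some complete cluster, the expected output value is therefore at most $(1-\kappa)K+3\kappa b$. Lemmas 14 and 15 finish the proof. ∎

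The term $1-\kappa$ cannot be lowered. After querying the singletons, one can maximize $\sum_{e\in S}f(e)$ over the feasible sets with no further queries. The resulting set has value at least $(1-\kappa)f(O^*)$.

## References

[1] D. Achlioptas and F. Ricci-Tersenghi. On the solution-space geometry of random constraint satisfaction problems. STOC, 2006.

[2] Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. ICALP, 2012.

[3] A. Badanidiyuru, A. Karbasi, E. Kazemi, and J. Vondrák. Submodular maximization through barrier functions. NeurIPS, 2020.

[4] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[5] M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. arXiv:1008.2159.

[6] B. Bollobás and P. Erdős. On the structure of edge graphs. Bulletin of the London Mathematical Society, 5, 1973.

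[7] G. Cohen and T. Yankovitz. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. CCC, 2024.

[8] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. ITCS, 2018.

[9] I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146.

[10] A. Ene and H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. arXiv:1709.09767.

[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study, 8, 1978.

[12] A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940.

[13] V. M. Kumar and G. Mon. Relaxed local correctability from local testing. STOC, 2024.

[14] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. NeurIPS, 2022. arXiv:2006.09327.

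[15] W. Li and N. Shroff. Towards practical constrained monotone submodular maximization. Preprint, April 2018.

[16] B. Peng and A. Rubinstein. A near-linear query lower bound for submodular maximization. ICML, 2025.

[17] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. SODA, 2015.

[18] Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
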